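# Field-by-field optimal estimation of the mean function of random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent copies of a random field, with noise, at $m$ random points each. The mean lies in an anisotropic Sobolev ball, and the field may be arbitrarily rough. The usual rate, a nonparametric term plus $1/n$, describes the least favourable field. We determine the minimax risk for each individual covariance, up to constants and for all $n$ and $m$. The term $1/n$ is a true barrier if and only if the Cameron–Martin space of the field contains a nonzero smooth function. This fails for generic covariances, and the risk can be smaller by a power of $n$. If smooth functions are dense in that space, and only then, the risk is equivalent, uniformly in $m$, to an explicit Pinsker term plus the variance of the ideal empirical mean. A model selection estimator attains this exact risk without knowing the smoothness or the covariance. Finally, we study whether the faster rates survive when the covariance is unknown. They do up to a second phase transition in $m$, which we locate, and we compute the price paid beyond it over a polynomial range of $m$.

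**MSC2020 subject classifications:** Primary 62G05, 62R10; secondary 62C20, 62M40.

**Keywords:** Control variates. Functional data. Minimax optimality. Pinsker constant. Unknown covariance.

## 1 Introduction

We study the estimation of the mean function $g$ of a random field on $\mathcal T=[0,1]^d$ from $n$ independent realizations, each measured with noise at $m$ random points. Let $N=nm$. Since the work of Cai and Yuan [7] in dimension one, the squared $\mathbb L^2$-risk for a mean of smoothness $\overline\alpha$ has been described by the rate
$$N^{-2\overline\alpha/(2\overline\alpha+d)}+n^{-1}.\tag{1}$$
See [24, 4, 14, 13, 18] for other weightings, losses and domains. The second term is the variance of the empirical mean of $n$ perfectly observed fields, and it is commonly regarded as a floor.

Comte, Duval, Kassi and Patilea [9] showed that (1) is attained without any regularity of the centered field. Over isotropic classes, they also attain it by model selection, in general up to logarithms. Once the field is arbitrary, however, one rate cannot describe all fields. Suppose that the field is $\xi\phi$, where $\xi$ is a random scalar and $\phi$ has a jump. Since $g$ is smooth, the jump in the averaged data reveals the average of the $\xi_i$. The whole nuisance term, including its low frequencies, can then be subtracted.

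This raises two questions. What is the best risk for a given field? Can it be attained when the covariance is unknown? Our answers are as follows.

- For every covariance $\Gamma$, we determine the order of the minimax risk (Theorem 1). For dense sampling, the constant in front of $1/n$ is the trace of a part of $\Gamma$, which vanishes generically (Theorem 2).
- When this part is all of $\Gamma$, we obtain the exact asymptotic risk, uniformly from one point per field to arbitrarily dense sampling (Theorem 3). One estimator attains it over all the anisotropic classes considered, for all such fields with bounded fourth moments (Theorem 4).
- For fields of a given roughness, we find how densely they can be sampled before ignorance of the covariance changes the rates, and what it then costs (Theorems 5 and 6, Corollary 1).

Whether to use the within-subject covariance is a classical question for longitudinal data. Lin and Carroll [16] found that kernel estimating equations do best by ignoring it. Wang [23] used it to reduce the variance, and Chen, Fan and Jin [8] studied pointwise linear minimax efficiency. These results concern constants, for bounded clusters. The local information in Theorem 3 is the one found in [23]. Berger and Holzmann [5] showed that rough paths slow down the estimation of derivatives of the mean. For the mean itself, we find that roughness can speed estimation up.

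Several of our tools are borrowed. The near optimality of linear estimators on ellipsoids goes back to Pinsker [19], and Pathak, Wainwright and Xiao [17] established it for general random linear observations. Theorem 1 applies this principle. Our sharp lower bound follows the van Trees approach of [3] and extends the heteroscedastic Pinsker bound of [10]. The decomposition of $\Gamma$ is that of Ando [1]. We also use leave-one-curve-out cross-validation [21], the combination of estimating equations through their empirical covariance [20], and the small-ball method [15]. Control variates were used for this model in [14], to remove the contribution of $g$ to the variance.

Section 2 treats a given covariance. Section 3 gives the exact risk and the sharp adaptive estimator. Section 4 studies how well the covariance can be learned. Proofs are in Section 5, and auxiliary results in the Appendix.

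### Notation and definitions

The norm and scalar product of $\mathbb L^2(\mathcal T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The latter also denotes integration against a signed measure. We write $\|W\|_2$ for the Hilbert–Schmidt norm, $M_v$ for multiplication by $v$, and $f\otimes z$ for the operator $u\mapsto\langle z,u\rangle f$.

Let $(\varphi_{\mathbf k})_{\mathbf k\in\mathbb Z^d}$ be the real tensorized trigonometric basis, where $\varphi_{\mathbf k}$ has frequency $|k_l|$ in direction $l$. For $\boldsymbol\alpha\in(0,\infty)^d$ and $L>0$, set
$$a_{\mathbf k}^2=\frac1L\Big(1+\sum_{l=1}^d|k_l|^{2\alpha_l}\Big),\qquad s=\Big(\sum_{l=1}^d\frac1{\alpha_l}\Big)^{-1}=\frac{\overline\alpha}d,\qquad \nu=\frac{2s}{2s+1}.$$
We assume $s>1/2$. Enumerate the basis so that $a_1\le a_2\le\cdots$. Then $\varphi_1=1$ and $a_k\asymp k^s$. Let $P_k$ be the projection on the first $k$ basis functions and $A=\operatorname{diag}(a_k^2)$.

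The Sobolev space $\mathbb H$ has norm $\|g\|_{\mathbb H}=\|A^{1/2}g\|$ and unit ball $\mathcal S$. The elements of $\mathcal S$ are continuous, periodic and uniformly bounded. Up to the radius and a bound on the constant term, these are the classes of [9].

A *finite matrix* is an operator with finitely many nonzero entries in this basis. It acts on measures through their Fourier coefficients. We set
$$D_*=\lceil N^{1/(2s+1)}\rceil,\qquad p=\lceil N^{1/(2s)}\rceil.$$
Unless stated otherwise, constants depend only on $\boldsymbol\alpha,L$ and the parameters $\sigma,\rho_0,\rho_1,\gamma,c_0$ introduced below.

## 2 Minimax risk for a given field

### 2.1 Model and assumptions

We observe $(T_{i,j},Y_{i,j})$, where
$$Y_{i,j}=g(T_{i,j})+X_i(T_{i,j})+\sigma\varepsilon_{i,j},\qquad i\le n,\quad j\le m.$$

**Assumption 1.**

(i) The $X_i$ are i.i.d. copies of a centered, jointly measurable field $X$, whose covariance satisfies $\Gamma(t,t)\le1$.

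(ii) The $\varepsilon_{i,j}$ are i.i.d., centered, with unit variance, and $\sigma>0$.

(iii) The $T_{i,j}$ are i.i.d. with a known density $\rho$, where $0<\rho_0\le\rho\le\rho_1$.

(iv) The fields, errors and design points are independent.

We identify $\Gamma$ with its trace-class integral operator. Our benchmark is
$$R(\Gamma)=R_{n,m}(\Gamma)=\inf_{\widehat g}\ \sup\ \mathbb E\|\widehat g-g\|^2.$$
The supremum is over $g\in\mathcal S$ and all laws satisfying Assumption 1 with this $\Gamma$ and this $\sigma$. The estimator may thus use $\Gamma$ and $\sigma$. All our lower bounds on $R(\Gamma)$ already hold for Gaussian fields and errors.

### 2.2 Risk bound for a fixed covariance

Define the signed measures
$$Z_i=\frac1m\sum_{j=1}^m\frac{Y_{i,j}}{\rho(T_{i,j})}\delta_{T_{i,j}}=g+X_i+\eta_i.$$
With $C_0=(\sup_{g\in\mathcal S}\|g\|_\infty^2+1+\sigma^2)/\rho_0$, conditional independence of the measurements given $X_i$ yields
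$$\mathbb E[\langle\eta_i,u\rangle\mid X_i]=0,\qquad\mathbb E\langle\eta_i,u\rangle^2\le C_0\|u\|^2/m.\tag{2}$$
For a bounded operator $\Sigma\succeq0$, let
$$b(W)=\sup_{g\in\mathcal S}\|g-Wg\|,\qquad\Phi(\Sigma)=\inf_W\big\{b(W)^2+\operatorname{Tr}(W\Sigma W^*)\big\}.$$
The infimum is over Hilbert–Schmidt operators or, equivalently by continuity, over finite matrices.

**Theorem 1.** *Under Assumption 1, for all $n,m\ge1$ and with constants independent of $\Gamma$,*
$$R(\Gamma)\asymp\Phi\Big(\frac\Gamma n+\frac{\mathrm{Id}}N\Big).$$

To make this explicit, we measure the roughness of a field by $0\le\gamma<s$, through the condition
$$\mathbb E\|X-P_kX\|^2\le k^{-2\gamma}\qquad(k\ge1).\tag{3}$$
For $\gamma=0$ this is no restriction. For isotropic $\boldsymbol\alpha$, it corresponds to mean-square regularity $\gamma d$.

**Proposition 1.** *(a) Under Assumption 1 and (3),*
$$N^{-\nu}+\frac{\operatorname{Tr}\Gamma}{n+N^{1-\gamma/s}}\lesssim R(\Gamma)\lesssim N^{-\nu}+\frac{\operatorname{Tr}\Gamma}n.$$
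*The projection estimator $P_{D_*}\bar Z$ satisfies the upper bound.*

*(b) Suppose also that $X=\xi\phi$, with $\mathbb E\xi^2=1$ and $\|\phi-P_k\phi\|^2\ge ck^{-2\gamma}$ for all $k$. Then, with constants also depending on $c>0$,*
$$R(\Gamma)\asymp N^{-\nu}+\min\{n^{-1},N^{-1+\gamma/s}\}.$$

For example, take $d=1$, $\alpha=2$ and $\phi=\mathbf 1_{[0,1/2]}$, so that $\gamma=1/2$. The risk is of order $N^{-4/5}$ for $m\le n^{1/4}$, and of order $1/n$ for $n^{1/4}\le m\le n^{1/3}$. It then decreases again, like $N^{-3/4}$.

### 2.3 Discussion of the parametric rate

The Cameron–Martin space of $\Gamma$ is $\Gamma^{1/2}\mathbb L^2$, with the image norm. Let $\Pi$ be the orthogonal projection on the closure of $\{x\in\mathbb L^2:\Gamma^{1/2}x\in\mathbb H\}$, and set
$$\tau(\Gamma)=\operatorname{Tr}(\Gamma^{1/2}\Pi\Gamma^{1/2}).$$
The operator inside the trace is the absolutely continuous part of $\Gamma$ with respect to $A^{-1}$, in the sense of [1].

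We call $\Gamma$ *regular* if $\tau(\Gamma)=\operatorname{Tr}\Gamma$. This means that the functions of the Cameron–Martin space which belong to $\mathbb H$ are dense in that space. We call $\Gamma$ *singular* if $\tau(\Gamma)=0$, which means that the two spaces meet only at zero.

**Theorem 2.** *Under Assumption 1:*

*(a) $\inf_mR_{n,m}(\Gamma)\le\tau(\Gamma)/n$ for every $n$, and $n\inf_mR_{n,m}(\Gamma)\to\tau(\Gamma)$ as $n\to\infty$.*

*(b) Singular covariances form a dense $G_\delta$ subset of the covariances allowed by Assumption 1, which is a complete space for the trace norm.*

Fields with $\mathbb E\|X\|_{\mathbb H}^2<\infty$ are regular. So are periodic stationary fields, however rough, since $\Gamma^{1/2}$ then preserves trigonometric polynomials.

Intermediate cases are also natural. For independent effects of unit variance on the $k$ cells of a fixed partition, the only smooth Cameron–Martin functions are the constants. Hence $\tau=1/k$, whereas $\operatorname{Tr}\Gamma=1$. For Brownian motion, periodicity of $g$ leaves the Cameron–Martin space of the bridge, so $\tau=1/6$ and $\operatorname{Tr}\Gamma=1/2$.

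**Remark 1.** Theorem 2 of [9] states the lower bound (1) for each Gaussian field. The bound is correct as a worst case over fields. For an individual field, Theorem 2 above shows that the term $1/n$ is valid for all $n,m$ exactly when $\Gamma$ is not singular.

## 3 Exact risk and model selection

In this section the laws of the field and errors are fixed, and $n\to\infty$. The terms $o(1)$ may depend on these laws, but are uniform in $m\ge1$ and $g\in\mathcal S$.

### 3.1 Exact asymptotic risk

The Pinsker risk at noise variance $\epsilon$ is
$$\mathcal P(\epsilon)=\min_{\mu>0}\Big\{\mu^{-2}+\epsilon\sum_k(1-a_k/\mu)_+^2\Big\}.\tag{4}$$
Let $\mathrm v$ be the volume of $\{x\in\mathbb R^d:\sum_l|x_l|^{2\alpha_l}\le1\}$. Riemann sums give, as $\epsilon\to0$,
$$\mathcal P(\epsilon)\sim\{(2s+1)L\}^{1-\nu}\Big(\frac{s\,\mathrm v\,\epsilon}{s+1}\Big)^\nu.$$
For $T=(T_1,\dots,T_m)$ with i.i.d. entries of density $\rho$, let $\Gamma_T=[\Gamma(T_j,T_{j'})]_{j,j'}$ and
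$$I_m(t)=\rho(t)\,\mathbb E\big[\{(\Gamma_T+\sigma^2\mathrm{Id})^{-1}\}_{1,1}\mid T_1=t\big],\qquad v_m=\int_{\mathcal T}\frac{dt}{I_m(t)}.$$

**Theorem 3.** *Under Assumption 1, $v_m$ decreases from $v_1=\int\{\sigma^2+\Gamma(t,t)\}\rho(t)^{-1}dt$ to $v_\infty=\sigma^2\int\rho^{-1}$. Moreover,*
$$(1-o(1))\Big\{\mathcal P\Big(\frac{v_m}N\Big)+\frac{\tau(\Gamma)}n\Big\}\le R(\Gamma)\le(1+o(1))\Big\{\mathcal P\Big(\frac{v_m}N\Big)+\frac{\operatorname{Tr}\Gamma}n\Big\}.$$
*In particular, $R(\Gamma)\sim\mathcal P(v_m/N)+\operatorname{Tr}\Gamma/n$ uniformly in $m$ if and only if $\Gamma$ is regular. For every $\Gamma$, $R(\Gamma)\sim\mathcal P(v_m/N)$ in the sparse regime $m=o(n^{1/(2s)})$.*

Thus, as soon as $m\to\infty$, however slowly and however rough the field, the field disappears from the nonparametric term.

### 3.2 Procedure and adaptive bound

A *rule* of length $k$ is a bounded measurable map $\beta:\mathcal T^k\to\mathbb R^k$ such that $\rho(t)\,\mathbb E\beta_1(t,T_2,\dots,T_k)=1$ almost everywhere. Take $k$ measurements of one field and a bounded function $h$. Put $\widetilde Y_j=Y_j-h(T_j)$ and
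$$y=\sum_{j=1}^k\beta_j(T)\widetilde Y_j,\qquad\zeta=y\,\delta_{T_1}-\sum_{j=2}^k\widetilde Y_j\,\beta_j(\cdot,T_2,\dots,T_k)\rho(\cdot).\tag{5}$$
Integrating out $T_1$ cancels the terms with $j\ge2$, so $\mathbb E[\zeta\mid X]=g-h+X$ for every rule.

Fix a sequence of rules which, for each $k$, is dense in $\mathbb L^2(\mathcal T^k)$ among the rules of length $k$. Such a sequence exists by separability. For large $n$, proceed as follows.

1. From $\lceil\sqrt n\rceil$ fields, project the average of the $Z_i$ on the frequencies $\max_l|k_l|\le\log n$. Truncate the result to $[-\log n,\log n]$ and call it $h$.
2. Among the first $\lceil\log n\rceil$ rules, keep those bounded by $\log n$ and of length $k\le\min(m,\log n)$. Choose $\widehat\beta$ to minimize the average of $y^2$ over $\lceil\sqrt n\rceil$ new fields, using the first $k$ measurements of each.
3. For each of the $n'$ remaining fields, average $\zeta$ over the $m$ cyclic windows $(j,\dots,j+k-1)$, indices being taken modulo $m$. Add $h$ and call the result $\widetilde Z_i$. Let $\widetilde Z$ be the mean of the $\widetilde Z_i$.

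Let $\mathcal L$ be the collection of diagonal operators with weight $1$ when $\max_l|k_l|\le\log N$, and otherwise with weight
$$\Big(1-\Big\{\sum_l|k_l/B_l|^{2\theta_l}\Big\}^{1/2}\Big)_+.$$
Here $\theta_l$ and $\log B_l$ range over the multiples of $1/\log N$ in $(0,\log N]$. Thus $|\mathcal L|\le(\log N)^{4d}$. Let $\widehat\Lambda$ minimize over $\mathcal L$
$$\operatorname{crit}(\Lambda)=\|\Lambda\widetilde Z\|^2-\frac2{n'(n'-1)}\sum_{i\ne i'}\langle\Lambda\widetilde Z_i,\widetilde Z_{i'}\rangle+\operatorname{pen}(\Lambda),\qquad\operatorname{pen}(\Lambda)=\frac{\|\Lambda\|_2^2}{N\log N}.$$
The estimator $\widehat\Lambda\widetilde Z$ uses none of $\boldsymbol\alpha,L,\Gamma,\sigma$.

**Theorem 4.** *Suppose that Assumption 1 holds and that $\sup_t\mathbb EX(t)^4+\mathbb E\varepsilon_{1,1}^4<\infty$. For every $(\boldsymbol\alpha,L)$ with $s>1/2$,*
$$\sup_{g\in\mathcal S}\mathbb E\|\widehat\Lambda\widetilde Z-g\|^2\le(1+o(1))\Big\{\mathcal P\Big(\frac{v_m}N\Big)+\frac{\operatorname{Tr}\Gamma}n\Big\}.$$

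## 4 Learning the covariance

### 4.1 Procedure and oracle inequality

To go below $1/n$, an estimator must learn which high-frequency features of the field predict its low frequencies. We now ask for guarantees that are uniform over fields.

**Assumption 2.** Assumption 1 and (3) hold. Moreover, for a fixed $0<c_0\le1/3$ and all $u\in\mathbb L^2$,
$$\mathbb E|\langle X,u\rangle|\ge c_0\langle u,\Gamma u\rangle^{1/2}.$$

Every Gaussian field satisfies the last condition. Define
$$K=\max\Big\{1,\ \Big(\frac m{n^{2\gamma}}\Big)^{1/(1+4\gamma)},\ \frac m{n^{1+2\gamma}}\Big\}.\tag{6}$$
Set $D=\lceil K^2n\rceil$, $n_1=\lfloor n/4\rfloor$ and $r=\lfloor c_1n\rfloor$, where $c_1\le1/8$ is a small constant depending on $c_0$. If $r=0$, take $\widehat g=0$. Otherwise form the centered differences $\Delta_i=(Z_{2i}-Z_{2i-1})/\sqrt2$ for $i\le r+n_1$.

1. Let $V=\operatorname{span}\{\varphi_1,\dots,\varphi_r,P_D\Delta_1,\dots,P_D\Delta_r\}$, with orthogonal projection $P_V$.
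2. Among the operators $W=P_rWP_V$, let $\widehat W$ minimize the strictly convex function
$$\widehat{\mathcal R}(W)=b(W)^2+\frac1{nn_1}\sum_{i=r+1}^{r+n_1}\|W\Delta_i\|^2+\frac{\|W\|_2^2}N.$$
3. Apply $\widehat W$ to the mean of $n_1$ unused $Z_i$. Let $\widehat g$ be the $\mathbb L^2$-projection of the result on $\mathcal S$.

**Theorem 5.** *Under Assumption 2, if $N\le n^{2s}$, then*
$$\sup_{g\in\mathcal S}\mathbb E\|\widehat g-g\|^2\lesssim\Phi\Big(\frac\Gamma n+\frac{K\,\mathrm{Id}}N\Big)\lesssim K\,R(\Gamma).$$

### 4.2 Discussion of rates and optimality

The price of not knowing the covariance is
$$\mathcal C_{n,m}=\inf_{\widehat g}\ \sup\ \frac{\mathbb E\|\widehat g-g\|^2}{R(\Gamma)},$$
where the supremum is over $g\in\mathcal S$ and all laws satisfying Assumption 2, with $\sigma$ and $\rho$ fixed.

**Theorem 6.** *Let $q=\max(n,p)$. For all $n,m$,*
$$\mathcal C_{n,m}\gtrsim1+\min\Big[\frac{N^\nu}n,\ \max\Big\{\Big(\frac m{q^{2\gamma}}\Big)^{1/(1+4\gamma)},\frac m{nq^{2\gamma}}\Big\}\Big].\tag{7}$$
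*If $N\le n^{2s}$, or if $\gamma=0$, then*
$$\mathcal C_{n,m}\asymp\min\{K,\ 1+N^\nu/n\}.$$

**Corollary 1.** *Along any sequence of pairs $(n,m)$, the price $\mathcal C_{n,m}$ is bounded if and only if*
$$m=O\big(\max\{n^{1/(2s)},\ n^{\gamma/(s-\gamma)},\ n^{2\gamma}\}\big).$$

Take $d=1$, $\alpha=2$ and $\gamma=1/2$, the roughness of step functions and of Brownian motion. The worst ratios of the risk to $R(\Gamma)$ have the following orders.

| Points per field | Projection estimator $P_{D_*}\bar Z$ | Best estimator with $\Gamma$ unknown |
|---|---|---|
| $m\le n^{1/3}$ | $1$ | $1$ |
| $n^{1/3}\le m\le n$ | $(m^3/n)^{1/4}$ | $1$ |
| $n\le m\le n^{5/2}$ | $(m^3/n)^{1/4}$ | $(m/n)^{1/3}$ |
| $n^{5/2}\le m\le n^3$ | $(m^3/n)^{1/4}$ | $m/n^2$ |

The middle column follows from Proposition 1 and the step example, where the first coefficient of $\bar Z$ has variance at least $1/(4n)$. In that example, with Gaussian $\xi$ and $m=n$, Theorem 5 gives the rate $n^{-3/2}$ without knowledge of the covariance.

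**Remark 2.** Unlike Theorem 4, Theorem 5 uses the smoothness of $g$. This cannot be avoided in general. In Proposition 1(b), take $d=1$, Gaussian $\xi$ and $1/2<\alpha'<\gamma<\alpha$, so that $\phi$ has Sobolev smoothness $\alpha'$. If $m$ grows fast enough, the minimax risk is $o(1/n)$ for smoothness $\alpha$ and $O(1/n)$ for smoothness $\alpha'$.

For fixed $t$, the laws under $g=t\phi/\sqrt n$ and $g=0$ are contiguous, since they differ by a shift $t/\sqrt n$ of the $\xi_i$. An estimator with risk $o(1/n)$ at zero therefore has risk at least $(1-o(1))t^2\|\phi\|^2/n$ at $t\phi/\sqrt n$. As $t$ is arbitrary, no estimator attains both rates.

**Remark 3.** For $\gamma>0$ and $N>n^{2s}$, we determine when the price is bounded, but not its order. We also assume a known design density, equal numbers of points and homoscedastic errors, which [9] does not require.

## 5 Proofs

Throughout, let
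$$\mathcal R(W)=b(W)^2+\operatorname{Tr}(W\Gamma W^*)/n+\|W\|_2^2/N.$$

### 5.1 Proofs for a given covariance

Let $\mathcal Q$ be the convex set of finite sums $Q=\sum_lf_l\otimes f_l$ with $\sum_l\|f_l\|_{\mathbb H}^2\le1$. Define
$$\Psi(Q,\Sigma)=\inf_W\operatorname{Tr}\{(\mathrm{Id}-W)Q(\mathrm{Id}-W)^*+W\Sigma W^*\}.$$
This function is nondecreasing in each argument, and homogeneous and superadditive in the pair. For $Q=FF^*$ and invertible $\Sigma$, completing the square gives
$$\Psi(Q,\Sigma)=\operatorname{Tr}\{F(\mathrm{Id}+F^*\Sigma^{-1}F)^{-1}F^*\}.\tag{8}$$

Since $b(W)^2=\sup_{Q\in\mathcal Q}\operatorname{Tr}\{(\mathrm{Id}-W)Q(\mathrm{Id}-W)^*\}$, we have $\Phi(\Sigma)\ge\Psi(Q,\Sigma)$ for $Q\in\mathcal Q$. If $\Sigma\succeq\epsilon\,\mathrm{Id}$, both infima can be restricted to the weakly compact ball $\epsilon\|W\|_2^2\le b(0)^2$. The minimax theorem (Appendix) then gives
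$$\Phi(\Sigma)=\sup_{Q\in\mathcal Q}\Psi(Q,\Sigma).\tag{9}$$
The choice $Q=P_{D_*}/\sum_{k\le D_*}a_k^2$ shows that $\Phi(\mathrm{Id}/N)\gtrsim N^{-\nu}$.

The Fisher information of one Gaussian field is the operator $\mathcal I_m$ defined by
$$\langle f,\mathcal I_mf\rangle=\mathbb E\big[f(T)^\top(\Gamma_T+\sigma^2\mathrm{Id})^{-1}f(T)\big].$$
It is bounded and invertible because $0\preceq\Gamma_T\preceq m\,\mathrm{Id}$. Put $\Sigma_m=\mathcal I_m^{-1}$.

**Lemma 1.** *(a) $\Sigma_m\succeq\Gamma+m^{-1}M_{\sigma^2/\rho}$.*

*(b) $R(\Gamma)\ge\pi^{-2}\Psi(Q,\Sigma_m/n)$ for every $Q\in\mathcal Q$.*

*(c) If $0<\delta\le1/4$, $Q\in\mathcal Q$ and $\|A^{1/2}QA^{1/2}\|_{\rm op}\le\omega$, then*
$$R(\Gamma)\ge(1+2\delta)^{-1}\Psi(Q,\Sigma_m/n)-C_\delta e^{-c_\delta/\omega}.$$

*Proof.* (a) Any $f\in\mathbb L^2$ can be written as $f=\Gamma u+z$ with $z=\sigma^2u/(m\rho)$. We have $\Gamma u(t)=\mathbb E[X(t)\langle X,u\rangle]$. For $x\in\mathbb R^m$, Cauchy–Schwarz therefore gives
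$$\{x^\top f(T)\}^2\le x^\top(\Gamma_T+\sigma^2\mathrm{Id})x\ \Big\{\langle u,\Gamma u\rangle+\sigma^{-2}\sum_jz(T_j)^2\Big\}.$$
Optimizing in $x$ and taking expectations yields
$$\langle f,\mathcal I_mf\rangle\le\langle u,f\rangle=\langle f,(\Gamma+m^{-1}M_{\sigma^2/\rho})^{-1}f\rangle.$$

(b) After a rotation, the $f_l$ representing $Q$ are nonzero and orthogonal in $\mathbb H$. Take Gaussian fields and errors. Let $g=\sum_l\xi_lf_l$, where the $\xi_l$ are i.i.d. with a compactly supported density of Fisher information $\iota\ge1$. Project the estimator on the span of the $f_l$ and apply the van Trees inequality. By (8), the Bayes risk is at least
$$\Psi(Q/\iota,\Sigma_m/n)\ge\Psi(Q,\Sigma_m/n)/\iota.$$
The density $\cos^2(\pi x/2)$ on $[-1,1]$ has $\iota=\pi^2$ and ensures $g\in\mathcal S$.

(c) A smoothly truncated normal density can be chosen with variance at most $1-\delta$ and $1\le\iota\le1+2\delta$. We have $\|g\|_{\mathbb H}^2=\sum_l\xi_l^2\|f_l\|_{\mathbb H}^2$ and $\sum_l\|f_l\|_{\mathbb H}^4\le\omega$. Hoeffding's inequality gives $\mathbb P(g\notin\mathcal S)\le e^{-c_\delta/\omega}$. We may restrict to estimators with values in $\mathcal S$, whose loss is at most $C_\delta$ on the support of the prior. Subtract the contribution of $\{g\notin\mathcal S\}$ from the Bayes risk. ∎

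**Proof of Theorem 1.** By (2), the risk of $W\bar Z$ is at most $\max(1,C_0)\mathcal R(W)$ for each finite matrix $W$. The lower bound follows from Lemma 1(a), Lemma 1(b) and (9). ∎

**Proof of Proposition 1.** (a) The upper bound follows from $\mathcal R(P_{D_*})\lesssim N^{-\nu}+\operatorname{Tr}\Gamma/n$. For the lower bound, summing (3) over dyadic blocks gives $\mathbb E\|P_pX\|_{\mathbb H}^2\lesssim p^{2(s-\gamma)}$. For any $W$, write
$$X=(X-P_pX)+(\mathrm{Id}-W)P_pX+WX-W(X-P_pX).$$
Since $p^{2s}\asymp N$, it follows that
$$\begin{aligned}\operatorname{Tr}\Gamma&\lesssim p^{-2\gamma}+p^{2(s-\gamma)}b(W)^2+\operatorname{Tr}(W\Gamma W^*)+p^{-2\gamma}\|W\|_2^2\\&\lesssim(n+N^{1-\gamma/s})\{N^{-1}+\mathcal R(W)\}.\end{aligned}$$
We conclude with Theorem 1 and $\mathcal R(W)\gtrsim N^{-\nu}$.

(b) Suppose that $P_pz=0$, $\|f\|\le1$ and $P_{D_*}X=\langle z,X\rangle f$ almost surely. Then $W=P_{D_*}-f\otimes z$ satisfies $WX=0$. Also $\langle z,g\rangle^2\lesssim\|z\|^2/N$ for $g\in\mathcal S$. Theorem 1 gives
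$$R(\Gamma)\lesssim N^{-\nu}+\|z\|^2/N.\tag{10}$$
Take $f=P_{D_*}\phi$ and $z=(\phi-P_p\phi)/\|\phi-P_p\phi\|^2$, and combine with (a). ∎

**Proof of Theorem 2.** (a) Consider the closure in $\mathbb L^2\times\mathbb L^2$ of the pairs $(A^{-1/2}z,\Gamma^{1/2}z)$, where $z$ is a trigonometric polynomial. If $(y,x)$ is orthogonal to this space, then $\Gamma^{1/2}x=-A^{-1/2}y\in\mathbb H$, so $\Pi x=x$. Hence the space contains $(0,(\mathrm{Id}-\Pi)\Gamma^{1/2}\varphi_k)$ for each $k$.

Choose $z_k$ whose pair lies within $\epsilon$ of this element, and put $W=\sum_{k\le J}\varphi_k\otimes(\varphi_k-z_k)$. Then
$$b(W)^2\le J\epsilon^2+a_{J+1}^{-2},\qquad\operatorname{Tr}(W\Gamma W^*)\le\sum_{k\le J}\big(\|\Pi\Gamma^{1/2}\varphi_k\|+\epsilon\big)^2.$$
By (2), $R_{n,m}(\Gamma)\le b(W)^2+\operatorname{Tr}(W\Gamma W^*)/n+C_0\|W\|_2^2/N$. Let $m\to\infty$, then $\epsilon\to0$, then $J\to\infty$. This proves that $\inf_mR_{n,m}(\Gamma)\le\tau(\Gamma)/n$, and also that $\Phi(\Gamma)\le\tau(\Gamma)$.

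Conversely, take a finite orthonormal family $(x_l)$ with $h_l=\Gamma^{1/2}x_l\in\mathbb H$, and set $\Gamma'=\sum_lh_l\otimes h_l$. Then $\Gamma'\preceq\Gamma$, and $\operatorname{Tr}\Gamma'$ can be made arbitrarily close to $\tau(\Gamma)$. For $t>0$,
$$\Psi(t\Gamma'/n,\Gamma/n)\ge\Psi(t\Gamma'/n,\Gamma'/n)=\frac t{1+t}\,\frac{\operatorname{Tr}\Gamma'}n.\tag{11}$$
For fixed $t$ and $\Gamma'$, Lemma 1(c) applies to $Q=t\Gamma'/n$ for large $n$, with $\omega=O(1/n)$. Since $\Sigma_m\succeq\Gamma$, the limit follows.

(b) The condition $\Gamma(t,t)\le1$ a.e. means that $\operatorname{Tr}(M_u\Gamma)\le\int u$ for all bounded $u\ge0$. It is therefore closed in trace norm. By $\Phi(\Gamma)\le\tau(\Gamma)$, and by (11) with $n=1$ and small $t$, $\Gamma$ is singular exactly when $\Phi(\Gamma)=0$. As an infimum of continuous functions, $\Phi$ is upper semicontinuous, so its zero set is a $G_\delta$.

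For density, let $E_j$ be the averaging operator on dyadic cubes of side $2^{-j}$. Let $u_j$ equal $1$ on one half of each cube and $1-1/j$ on the other half. The covariance of $u_jE_jX$ is admissible and tends to $\Gamma$ in trace norm. Its range contains no nonzero continuous function, so it is singular. ∎

### 5.2 Proofs for the exact risk

**Lemma 2.** *Let $v$ be a measurable function bounded above and away from zero, and let $\bar v=\int v$. Let $\Sigma$ be positive, bounded and invertible, with $\Sigma^{-1}-M_{1/v}$ Hilbert–Schmidt. For each $\delta>0$ and all large $N$, there is $Q_N\in\mathcal Q$ such that*
$$\|A^{1/2}Q_NA^{1/2}\|_{\rm op}=O(N^{\nu-1}),\qquad\Psi(Q_N,\Sigma/N)\ge(1-\delta)\mathcal P(\bar v/N).$$

*Proof.* Let $\epsilon=\bar v/N$, and let $\mu$ attain the minimum in (4). Differentiation gives
$$\epsilon\sum_ka_k(\mu-a_k)_+=1,\qquad\mathcal P(\epsilon)=\epsilon\sum_k(1-a_k/\mu)_+.$$
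Thus $\mu^2\asymp N^\nu$, and $O(D_*)$ indices satisfy $a_k\le\mu$.

Fix $t>0$. Define nonnegative diagonal operators $\chi$ and $\ell$ by
$$\chi_k^2=\min\{(\mu/a_k-1)_+,t\},\qquad\ell_k=\frac{\chi_k^2}{1+\chi_k^2}\ge\frac t{1+t}(1-a_k/\mu)_+.$$
Functions of $A$ are also diagonal in the basis of complex exponentials. Hence $\operatorname{Tr}(f(A)M_v)=\bar v\operatorname{Tr}f(A)$ when $f(A)$ has finite rank.

Put $F=N^{-1/2}\chi M_{\sqrt v}$ and $Q_N=FF^*$. Then $\operatorname{Tr}(AQ_N)=\epsilon\sum_ka_k^2\chi_k^2\le1$, and $\|A^{1/2}Q_NA^{1/2}\|_{\rm op}=O(\mu^2/N)$.

For a Hilbert–Schmidt operator $U$, set $B=UF^*$. Applying $\|x\|_2^2\ge2\langle x,y\rangle-\|y\|_2^2$ to each of the two terms defining $\Psi$ gives
$$\Psi(Q_N,\Sigma/N)\ge2\operatorname{Tr}B-\|U\|_2^2-N\operatorname{Tr}(B\Sigma^{-1}B^*).\tag{12}$$
Choose $U=(\mathrm{Id}+\chi^2)^{-1}F$. Then $\operatorname{Tr}B=\epsilon\sum_k\ell_k$, $\|U\|_2^2=\epsilon\sum_k\ell_k(1-\ell_k)$, and
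$$NB=\ell M_v+(\mathrm{Id}+\chi^2)^{-1}\chi\,(M_v\chi-\chi M_v).$$
In terms of the complex Fourier coefficients of $v$,
$$\|M_v\chi-\chi M_v\|_2^2=\sum_{\mathbf j}|\widehat v_{\mathbf j}|^2\sum_{\mathbf k}(\chi_{\mathbf k+\mathbf j}-\chi_{\mathbf k})^2.$$
The inner sums are uniformly $O(D_*)$. Each is $o(D_*)$, because $\chi_{\mathbf k}$ is a uniformly continuous function of $a_{\mathbf k}/\mu$ and $a_{\mathbf k+\mathbf j}/a_{\mathbf k}\to1$ as $|\mathbf k|\to\infty$. Dominated convergence gives $\|NB-\ell M_v\|_2^2=o(D_*)$.

Moreover, replacing $\Sigma^{-1}$ by $M_{1/v}$ changes $\operatorname{Tr}(\ell M_v\Sigma^{-1}M_v\ell)$ by $O(\sqrt{D_*})$. Therefore
$$N\operatorname{Tr}(B\Sigma^{-1}B^*)=\epsilon\sum_k\ell_k^2+o(N^{-\nu}).$$
The right side of (12) is thus $\epsilon\sum_k\ell_k-o(N^{-\nu})$. Take $t$ large. ∎

**Proof of Theorem 3.** Let $e_m(t)\in[0,1]$ be the mean squared error, given the locations, of the best linear prediction of $X(t)$ from $X(T_j)+\sigma\varepsilon_j$, $2\le j\le m$. The Schur complement formula gives
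$$I_m(t)=\rho(t)\,\mathbb E\{\sigma^2+e_m(t)\}^{-1}.$$
Thus $v_m$ decreases from the stated $v_1$. Predicting $X$ by a projection estimator of dimension $k$ shows that
$$\int\mathbb Ee_m(t)\,dt\le\mathbb E\|X-P_kX\|^2+C_0k/(m-1).$$
Letting $m\to\infty$ and then $k\to\infty$ proves that $v_m\to v_\infty$.

For the uniform lower bound, it suffices to treat sequences along which $m$ is constant or tends to infinity.

Suppose that $m$ is constant. Then $\mathcal I_m/m-M_{I_m}$ has a bounded kernel, which comes from the off-diagonal entries of $(\Gamma_T+\sigma^2\mathrm{Id})^{-1}$. Apply Lemma 2 with $\Sigma=m\Sigma_m$ and $v=1/I_m$, and then Lemma 1(c). The term $1/n$ is negligible in this case.

Suppose that $m\to\infty$. Take $Q_N$ from Lemma 2 with $v=\sigma^2/\rho$ and $\Sigma=M_v$. With $\Gamma'$ as in (11), the operator $Q=(1-\delta)Q_N+t\Gamma'/n$ belongs to $\mathcal Q$ for large $n$. Lemma 1(a), superadditivity and (11) give
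$$\Psi(Q,\Sigma_m/n)\ge(1-\delta)^2\mathcal P(v_\infty/N)+\frac t{1+t}\,\frac{\operatorname{Tr}\Gamma'}n.$$
The remainder in Lemma 1(c) is $o(1/n)$. If $\tau(\Gamma)=0$, then $\Gamma'=0$ and the remainder is $o(N^{-\nu})$. Letting $\delta\to0$, $t\to\infty$ and $\operatorname{Tr}\Gamma'\to\tau(\Gamma)$ proves the lower bound.

The upper bound is established at the end of the next proof. The necessity of regularity follows from Theorem 2(a). ∎

**Proof of Theorem 4.** Put $\varrho=N^{-\nu}+\operatorname{Tr}\Gamma/n$. The symbol $\mathfrak l$ denotes a constant times a fixed power of $\log N$, so that $\mathfrak l/N=o(N^{-\nu})$.

*Choice of the rule.* Write $v(\beta,h)=\mathbb E[y^2\mid h]$. At $h=g$, this does not depend on $g$ and is continuous in $\beta\in\mathbb L^2$. The bounded rule of length $k$
$$\beta_j(T)=\{(\Gamma_T+\sigma^2\mathrm{Id})^{-1}\}_{1,j}/I_k(T_1)\tag{13}$$
satisfies $v(\beta,g)=v_k$.

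Given $\delta>0$, choose $k_0$ with $v_{k_0}\le v_\infty+\delta$, and approximate (13) for each $k\le k_0$ by a member of our sequence. For every $m$, one of these finitely many rules has length at most $m$ and satisfies $v(\beta,g)\le v_m+2\delta$.

We have $\mathbb E\|h-g\|^2=o(1)$, so $\mathbb Ev(\beta,h)=v(\beta,g)+o(1)$ for these rules. By the fourth moment assumption, the largest error among the empirical averages in Step 2 has expectation $O(n^{-1/4}(\log n)^C)$. Consequently,
$$\mathbb Ev(\widehat\beta,h)\le v_m+o(1).\tag{14}$$

*Risk of a fixed filter.* Condition on $h$ and $\widehat\beta$, and write $\widetilde Z_i=g+X_i+\widetilde\eta_i$. Given $X_i$, the term $\widetilde\eta_i$ is centered and disjoint windows are independent. At most $2km$ ordered pairs of windows overlap. Since $\mathbb E\langle\zeta,u\rangle^2\le\mathfrak l\|u\|^2$, we get
$$\mathbb E\langle\widetilde\eta_i,u\rangle^2\le\mathfrak l\|u\|^2/m.\tag{15}$$

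For $\Lambda\in\mathcal L$, let $G(t,t')=\langle\Lambda\delta_t,\Lambda\delta_{t'}\rangle$. As $\Lambda$ is a convolution with weights in $[0,1]$, we have $G(t,t)=\|\Lambda\|_2^2$ and $\iint G^2\le\|\Lambda\|_2^2$.

By (5), window $j$ contributes $y_j\Lambda\delta_{T_j}$ plus a term of mean squared norm at most $\mathfrak l$. Also, the conditional mean of $y_j^2$ given all locations is at most $\mathfrak l$. For $j\ne j'$, the points $T_j$ and $T_{j'}$ are independent, so
$$|\mathbb E\,y_jy_{j'}G(T_j,T_{j'})|\le\mathfrak l\|\Lambda\|_2.$$
Summing over overlapping windows gives $m\,\mathbb E\|\Lambda\widetilde\eta_i\|^2\le v(\widehat\beta,h)\|\Lambda\|_2^2+\mathfrak l\|\Lambda\|_2$. By (14), the unconditional risk satisfies
$$\mathbb E\|\Lambda\widetilde Z-g\|^2\le b(\Lambda)^2+\frac{\operatorname{Tr}\Gamma}{n'}+\frac{(v_m+o(1))\|\Lambda\|_2^2+\mathfrak l\|\Lambda\|_2}{n'm}.\tag{16}$$

Let $\mu$ attain $\mathcal P(v_m/N)$. Round $\theta_l=\alpha_l$ and $B_l=(L\mu^2)^{1/(2\alpha_l)}$ up to the grid, which is possible for large $n$, and call the resulting filter $\Lambda_0$. Its weights are at least $(1-a_k/\mu)_+$, so $b(\Lambda_0)\le1/\mu$. Each $B_l$ is of the order of a positive power of $N$, so Riemann sums give $\|\Lambda_0\|_2^2\sim\sum_k(1-a_k/\mu)_+^2$. By (16), $\Lambda_0\widetilde Z$ satisfies the claimed bound. Also $\operatorname{pen}(\Lambda_0)=o(\varrho)$.

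*Choice of the filter.* Let $e=\widetilde Z-g$, $f_\Lambda=g-\Lambda g$ and $\operatorname{loss}(\Lambda)=\|\Lambda\widetilde Z-g\|^2$. For sequences $(x_i)$ and $(z_i)$, let $U_{x,z}(\Lambda)$ be the average of $\langle\Lambda x_i,z_{i'}\rangle$ over $i\ne i'$. Expanding the squares gives, for a random variable $\mathfrak c$ not depending on $\Lambda$,
$$(\operatorname{crit}-\operatorname{pen}-\operatorname{loss})(\Lambda)-\mathfrak c=2\langle f_\Lambda,e\rangle+2U_{X,X}(\mathrm{Id}-\Lambda)-4U_{X,\widetilde\eta}(\Lambda)-2U_{\widetilde\eta,\widetilde\eta}(\Lambda).\tag{17}$$

Let $H$ be the projection on the frequencies $\max_l|k_l|>\log N$. Then $0\preceq\mathrm{Id}-\Lambda\preceq H$, and $\mathbb E\|HX\|^2/n=o(\varrho)$. With $0/0=0$, put
$$\epsilon_1=\max_{\Lambda\in\mathcal L}\frac{\max\{|\langle f_\Lambda,e\rangle|,|\langle\Lambda f_\Lambda,e\rangle|\}}{\|f_\Lambda\|}.$$
The contribution of the fields to $\epsilon_1$ is at most $\|H\bar X\|$. For the remainder, use (15) and sum over $\mathcal L$. This yields $\mathbb E\epsilon_1^2=o(\varrho)$.

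Since $\operatorname{loss}(\Lambda)\ge\|f_\Lambda\|^2-2\epsilon_1\|f_\Lambda\|$, we have $\|f_\Lambda\|\le\operatorname{loss}(\Lambda)^{1/2}+2\epsilon_1$. Hence, for $0<\delta<1$,
$$2|\langle f_\Lambda,e\rangle|\le\delta\operatorname{loss}(\Lambda)+(4+1/\delta)\epsilon_1^2.$$

Next, uniformly in $\Lambda$,
$$|U_{X,X}(\mathrm{Id}-\Lambda)|\le2\|H\bar X\|^2+\frac2{n'^2}\sum_i\|HX_i\|^2,$$
and the right side has mean $o(\varrho)$.

The last two U-statistics in (17) are degenerate. By (15),
$$\mathbb EU_{X,\widetilde\eta}(\Lambda)^2\le\frac{\mathfrak l\operatorname{Tr}\Gamma}{nN},\qquad\mathbb EU_{\widetilde\eta,\widetilde\eta}(\Lambda)^2\le\frac{\mathfrak l\|\Lambda\|_2^2}{N^2}.$$
Summing over $\mathcal L$ shows that $\max_\Lambda|U_{X,\widetilde\eta}(\Lambda)|$ and $\max_\Lambda U_{\widetilde\eta,\widetilde\eta}(\Lambda)^2/\operatorname{pen}(\Lambda)$ both have mean $o(\varrho)$.

Using $2|U|\le\operatorname{pen}+U^2/\operatorname{pen}$, we conclude that (17) is bounded in absolute value by $\delta\operatorname{loss}(\Lambda)+\operatorname{pen}(\Lambda)+\epsilon_2$. Here $\epsilon_2$ does not depend on $\Lambda$, and $\mathbb E\epsilon_2=o(\varrho)$ for fixed $\delta$. Therefore
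$$(1-\delta)\operatorname{loss}(\widehat\Lambda)\le(1+\delta)\operatorname{loss}(\Lambda_0)+2\operatorname{pen}(\Lambda_0)+2\epsilon_2.$$
Taking expectations, and then $\delta\to0$, proves Theorem 4.

Fourth moments were used only to choose $\widehat\beta$. When $\Gamma$ and $\sigma$ are known, use instead (13) with length $\min(m,k_0)$. All the bounds then depend on the laws only through $\Gamma$ and $\sigma$. This gives the upper bound in Theorem 3. ∎

### 5.3 Proofs for an unknown covariance

**Proof of Theorem 5.** If $n$ is bounded, so is $N$, and the claim is trivial. Assume that $n$ is large. Set $H=P_D-P_r$ and $\|u\|_*^2=\langle u,\Gamma u\rangle+\|u\|^2/m$. By (3), (6) and $N\le n^{2s}$,
$$\mathbb E\|X-P_DX\|^2\le K/m,\qquad\operatorname{Tr}(H\Gamma H)\lesssim nK/m,\qquad a_{r+1}^{-2}\lesssim1/N.\tag{18}$$

*Approximation by the random space.* Write $H\Delta_i=x_i+e_i$, where $x_i=H(X_{2i}-X_{2i-1})/\sqrt2$. Given the fields, the $e_i$ are independent and centered. By (2) and (18), the variables $y_i=\mathbb E[\|e_i\|_*^2\mid X_{2i-1},X_{2i}]$ have mean at most
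$$\bar y=\frac{C_0}m\Big\{\operatorname{Tr}(H\Gamma H)+\frac Dm\Big\}\lesssim\frac{nK^2}{m^2}.$$
Put $U_i=x_i\mathbf 1\{y_i\le8\bar y/c_0^2\}$. For $u$ in the range of $H$, Jensen's inequality gives $\mathbb E|\langle x_i,u\rangle|\ge c_0\langle u,\Gamma u\rangle^{1/2}/\sqrt2$. By the Markov and Cauchy–Schwarz inequalities, truncation removes at most half of this lower bound.

Let $\widehat\Gamma=r^{-1}\sum_{i\le r}U_i\otimes U_i$ and $\lambda=C_1K/m$, with $C_1\ge1$ large. By (18), Lemma 3 in the Appendix applies on the range of $H$. It yields an event $\Omega_1$, determined by the first $2r$ fields, with $\mathbb P(\Omega_1^c)\le e^{-cn}$ and on which
$$H\Gamma H\preceq C(\widehat\Gamma+\lambda\,\mathrm{Id}).$$

For a fixed $w$, define
$$\theta_i=r^{-1}\langle U_i,(\widehat\Gamma+\lambda\,\mathrm{Id})^{-1}Hw\rangle,\qquad\Theta w=P_rw+\sum_{i\le r}\theta_iH\Delta_i\in V.$$
This element depends on the latent fields and serves only for comparison. We have $\sum_i\theta_i^2\le\|w\|^2/(r\lambda)$, and $\theta_i=0$ for truncated indices. Hence
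$$w-\Theta w=(\mathrm{Id}-P_D)w+\lambda(\widehat\Gamma+\lambda\,\mathrm{Id})^{-1}Hw-\sum_{i\le r}\theta_ie_i.$$

We bound the squared $*$-norm of each term. The first is at most $2K\|w\|^2/m$, by (18). On $\Omega_1$, the second is at most $C\lambda\|w\|^2$. Given the fields, the third has mean
$$\sum_i\theta_i^2y_i\lesssim\frac{\bar y\|w\|^2}{r\lambda}\lesssim\frac{K\|w\|^2}m.$$
Therefore
$$\mathbb E\big[\|w-\Theta w\|_*^2\mathbf 1_{\Omega_1}\big]\lesssim K\|w\|^2/m.\tag{19}$$
Since $P_r(w-\Theta w)=0$, the last bound in (18) also gives $\sup_{g\in\mathcal S}\langle w-\Theta w,g\rangle^2\lesssim\|w-\Theta w\|_*^2/n$.

Now fix a finite matrix $W$, and put $W'=\sum_{k\le r}\varphi_k\otimes\Theta(W^*\varphi_k)$. This operator is admissible in the definition of $\widehat W$. We have $\mathcal R(P_rW)\le\mathcal R(W)+C/N$. Applying (19) to each row gives
$$\mathbb E[\mathcal R(W')\mathbf 1_{\Omega_1}]\lesssim\mathcal R(W)+K\|W\|_2^2/N+1/N.\tag{20}$$

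*Estimation in the random space.* Condition on all the variables attached to the first $2r$ fields. Apply Lemma 3 on $V$ to the $n_1$ vectors $P_V\Delta_i$, $i>r$, with $S=P_V(\Gamma+C_0\mathrm{Id}/m)P_V$ and $\lambda'=2C_0/m$.

If $\langle u,Su\rangle\ge\lambda'\|u\|^2$, then $\langle u,\Gamma u\rangle\ge\langle u,Su\rangle/2$. Jensen's inequality then gives $\mathbb E|\langle\Delta_i,u\rangle|\ge(c_0/2)\langle u,Su\rangle^{1/2}$. The trace condition of the lemma holds because $\dim V\le2r$ and $c_1$ is small.

Thus, on an event $\Omega_2$ with $\mathbb P(\Omega_2^c)\le e^{-cn}$,
$$\mathcal R(\widehat W)\lesssim\widehat{\mathcal R}(\widehat W)\le\widehat{\mathcal R}(W').$$
By (2), the conditional mean of $\widehat{\mathcal R}(W')$ is at most $C\mathcal R(W')$. Likewise, given the first two subsamples, the risk of $\widehat g$ is at most $C\mathcal R(\widehat W)$.

The loss is bounded, so the complement of $\Omega_1\cap\Omega_2$ contributes $O(e^{-cn})=O(1/N)$. Combine this with (20), minimize over $W$, and use $\Phi(\mathrm{Id}/N)\gtrsim1/N$. The second inequality of the theorem follows from Theorem 1. ∎

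**Proof of Theorem 6.** Proposition 1(a) gives, for all $n,m$,
$$\mathcal C_{n,m}\lesssim1+\min\{N^\nu/n,\ mN^{-\gamma/s}\}.\tag{21}$$
Together with Theorem 5, this proves the upper bounds; for $\gamma=0$, note that $K=m\ge N^\nu/n$. Since $q=n$ when $N\le n^{2s}$, it remains to prove (7).

The Gaussian lower bound in Theorem 1, applied with $X=0$, gives $\mathcal C_{n,m}\gtrsim1$. Let $1\le\kappa\le N^\nu/n$ satisfy either
$$\text{(I)}\quad\kappa^{1+4\gamma}\le m/q^{2\gamma},\qquad\text{or}\qquad\text{(II)}\quad\kappa\le m/(nq^{2\gamma}).$$
We show that $\mathcal C_{n,m}\gtrsim\kappa$. Put $\lambda=\kappa/m$ and take Gaussian errors. We compare the constant means $g=\delta\theta$ for $\theta\in\{0,\theta_1\}$, where $\theta_1=c/\sqrt n$. The constants $\delta$, and then $c$, will be chosen small.

In each case we construct a law of the field, indexed by a random parameter $\omega$ common to all $n$ realizations, with two properties.

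- **(A)** With probability at least $7/8$ over $\omega$, Assumption 2 holds, and there is $z$ with $P_qz=0$, $\|z\|^2\lesssim1/\lambda$ and $P_qX=\langle z,X\rangle\varphi_1$.
- **(B)** The laws of the data under the two means, averaged over $\omega$, are within total variation distance $1/4$.

By (B), any estimator has error at least $\delta\theta_1/2$ with probability at least $3/8$ under one of the two mixtures. Hence its risk is at least $\delta^2\theta_1^2/16$ for one of the means and some $\omega$ satisfying (A). For this $\omega$, (10) gives
$$R(\Gamma)\lesssim N^{-\nu}+\frac1{N\lambda}\le\frac2{n\kappa}.$$
The ratio of the risk to $R(\Gamma)$ is thus at least of order $\kappa$.

*Case (I).* Let $J=\lceil2\kappa^2q\rceil$. Let $\omega=(\psi_1,\psi_2)$ consist of two independent centered Gaussian polynomials with covariance
$$G(t,t')=J^{-1}\sum_{J<k\le2J}\varphi_k(t)\varphi_k(t').$$
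Let $\xi$ have density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\xi'=\pm(2-\xi^2)^{1/2}$, with an independent uniform sign. Set
$$X=\delta\{\xi+\sqrt\lambda\,(\xi\psi_1+\xi'\psi_2)\}.$$

We first check (A). Bernstein's inequality for trigonometric polynomials reduces the uniform norm to a maximum over a grid of size polynomial in $J$. Thus $\mathbb E\|\psi_l\|_\infty^2\lesssim\log(2N)$. Since $\lambda\le N^{\nu-1}$ and $\lambda\lesssim J^{-2\gamma}$, both $\Gamma(t,t)\le1$ and (3) hold with probability at least $15/16$ when $\delta$ is small.

The variables $\xi,\xi'$ are centered and uncorrelated, and $\mathbb E\xi^2=1/3-2/\pi^2$. It follows that $\xi^2/\mathbb E\xi^2+\xi'^2/\mathbb E\xi'^2<9$. Any linear combination of them is therefore bounded by three times its standard deviation. This gives the moment condition in Assumption 2.

Let $\psi$ be the component of $\psi_1$ orthogonal to $\psi_2$, and take $z=\psi/(\sqrt\lambda\|\psi\|^2)$. Then $\langle z,X\rangle=\delta\xi$. Since $J\|\psi\|^2$ has the law $\chi^2_{J-1}$ and $J\ge2$, we have $\|z\|^2\lesssim1/\lambda$ with probability at least $15/16$. This proves (A).

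For (B), reveal the design, the signs and the values $u_i=\theta+\xi_i$. The density of $\xi$ has finite Fisher information. Hence the two laws of the revealed variables are within Hellinger distance, and so within total variation distance, $C\sqrt n\,\theta_1=Cc$.

Given these variables, the residuals $Y_{i,j}-\delta u_i$ are centered Gaussian under the mixture, with covariance
$$C_\theta=\sigma^2\mathrm{Id}+\delta^2\lambda\big[(\xi_i\xi_{i'}+\xi_i'\xi_{i'}')\,G(T_{i,j},T_{i',j'})\big],\qquad\xi_i=u_i-\theta.$$
For $|u_i|\le1$ and $0\le\theta\le1/4$, the factor in parentheses is well defined and uniformly Lipschitz in $\theta$. When $i=i'$, it equals $2$ for every $\theta$.

Both covariance matrices dominate $\sigma^2\mathrm{Id}$, so the conditional Kullback–Leibler divergence is at most $\|C_0-C_{\theta_1}\|_2^2/(2\sigma^4)$, where $C_0$ here denotes $C_\theta$ at $\theta=0$. For independent design points, $\mathbb EG(T,T')^2\le\rho_1^2/J$. The mean of the divergence under $\theta=0$ is therefore at most a constant times
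$$\lambda^2\theta_1^2N^2/J=c^2\kappa^2n/J\le c^2.$$
Pinsker's inequality proves (B) for small $c$.

*Case (II).* Let $k=2n+2$, $\omega\sim\mathcal N(0,\mathrm{Id}_k/k)$ and $\xi\sim\mathcal N(0,\mathrm{Id}_k)$. Consider the Gaussian field
$$X=\delta\Big\{\omega^\top\xi+\sqrt\lambda\sum_{l\le k}\xi_l\varphi_{q+l}\Big\}.$$
We have $k\lambda\le4q^{-2\gamma}$ and $q+k\le5q$. For small $\delta$, property (A) holds on the event $|\omega|^2\le8$, with $z=\lambda^{-1/2}\sum_l\omega_l\varphi_{q+l}$.

Reveal the $n\times k$ matrix $\Xi$ whose rows are the $n$ copies of $\xi$, and the vector $u=\theta\mathbf 1+\Xi\omega$. The data can be simulated from these without knowing $\theta$. Given $\Xi$, the vector $u$ has the law $\mathcal N(\theta\mathbf 1,\Xi\Xi^\top/k)$. Since $\mathbb E(\Xi\Xi^\top)^{-1}=\mathrm{Id}/(k-n-1)$, the divergence between the two hypotheses is $n\theta_1^2=c^2$. This proves (B). ∎

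**Proof of Corollary 1.** The quantity $N^\nu/n$ is bounded exactly when $m=O(n^{1/(2s)})$. Similarly, $mN^{-\gamma/s}$ is bounded exactly when $m=O(n^{\gamma/(s-\gamma)})$. In either case, (21) shows that the price is bounded.

Suppose that $m=O(n^{2\gamma})$. If $N\le n^{2s}$, use Theorem 5. Otherwise $mN^{-\gamma/s}\le mn^{-2\gamma}$, and (21) applies again.

Conversely, suppose that the ratio of $m$ to the stated maximum tends to infinity along a subsequence. Then $N^\nu/n$ and $m/q^{2\gamma}$ both tend to infinity, and so does the lower bound (7). ∎

## 6 Appendix

### 6.1 A lower bound for empirical covariances

The next lemma is a form of the small-ball method of [15].

**Lemma 3.** *Let $U_1,\dots,U_r$ be i.i.d. in a Euclidean space, and let $S\succeq0$, $\lambda>0$ and $0<\theta\le1$. Assume that $\mathbb E\langle U_1,u\rangle^2\le\langle u,Su\rangle$ for all $u$, and that*
$$\mathbb E|\langle U_1,u\rangle|\ge\theta\langle u,Su\rangle^{1/2}\quad\text{whenever}\quad\langle u,Su\rangle\ge\lambda\|u\|^2.$$
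*There are $c,C>0$, depending only on $\theta$, with the following property. If $\operatorname{Tr}\{S(S+\lambda\,\mathrm{Id})^{-1}\}\le cr$, then with probability at least $1-e^{-cr}$,*
$$S\preceq C\Big(\frac1r\sum_{i\le r}U_i\otimes U_i+\lambda\,\mathrm{Id}\Big).$$

*Proof.* It suffices to consider the vectors $u$ with $\langle u,Su\rangle=1\ge\lambda\|u\|^2$. Put $f_u(x)=\min\{|\langle x,u\rangle|,2/\theta\}$. The second moment bound gives $\mathbb Ef_u(U_1)\ge\theta/2$.

Since $\langle u,(S+\lambda\,\mathrm{Id})u\rangle\le2$, symmetrization and contraction [6, Ch. 11] give
$$\mathbb E\sup_u\Big|\frac1r\sum_if_u(U_i)-\mathbb Ef_u(U_1)\Big|\le4\Big(\frac{2\operatorname{Tr}\{S(S+\lambda\,\mathrm{Id})^{-1}\}}r\Big)^{1/2}.$$
This is at most $\theta/8$ for small $c$. By the bounded differences inequality [6, Th. 6.2], the supremum is at most $\theta/4$ with probability at least $1-e^{-cr}$. On that event, $r^{-1}\sum_i\langle U_i,u\rangle^2\ge\theta^2/16$ for all such $u$. ∎

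### 6.2 Two classical results

**Minimax theorem** [11]. Let $\mathcal W$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be convex. If the real function $f(W,Q)$ is convex and lower semicontinuous in $W$, and concave in $Q$, then $\min_W\sup_Qf=\sup_Q\min_Wf$.

**Van Trees inequality** [22, 12]. Consider a Gaussian linear model with observed random design, parameter $\xi\in\mathbb R^k$ and Fisher information matrix $\mathcal J$, averaged over the design. Let the coordinates of $\xi$ be i.i.d., with a compactly supported density that is absolutely continuous on $\mathbb R$ and has Fisher information $\iota$. Every estimator satisfies
$$\mathbb E(\widehat\xi-\xi)(\widehat\xi-\xi)^\top\succeq(\mathcal J+\iota\,\mathrm{Id})^{-1}.$$
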